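# On the global optimality condition for the sum of two Rayleigh quotients: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $B,D$ be real symmetric matrices and let $W$ be symmetric positive definite. A theorem of Zhang [*Comput. Optim. Appl.*, 54, 111-139 (2013)] states that every global maximizer $\mathbf{x}^*$ of $\frac{\mathbf{x}^\top B\mathbf{x}}{\mathbf{x}^\top W\mathbf{x}}+\mathbf{x}^\top D\mathbf{x}$ on the unit sphere is an eigenvector for the largest eigenvalue of a certain matrix $E(\mathbf{x}^*)$. The original proof passes through the Riemannian Hessian, and a later one through the S-lemma. We prove the full theorem in a few lines, without derivatives, multipliers or convexity. On a line parallel to $\mathbf{x}^*$, optimality says that a polynomial of degree at most three is nonpositive, and the conclusion can be read off from that polynomial. The same polynomial yields an explicit better point from any critical point that violates the condition.

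**Keywords** Rayleigh quotient · generalized Rayleigh quotient · nonlinear eigenvalue problem · global optimality condition

**Mathematics Subject Classification (2020)** 15A18 · 90C26 · 90C32 · 90C46

## 1 Introduction

Let $B,W,D\in\mathbb{R}^{n\times n}$ be symmetric, with $W$ positive definite. The subject of this note is the problem

$$\max_{\|\mathbf{x}\|_2=1} f(\mathbf{x}):=\frac{\phi_b(\mathbf{x})}{\phi_w(\mathbf{x})}+\phi_d(\mathbf{x}),\tag{1.1}$$

where $\phi_b(\mathbf{x}):=\mathbf{x}^\top B\mathbf{x}$, $\phi_w(\mathbf{x}):=\mathbf{x}^\top W\mathbf{x}$ and $\phi_d(\mathbf{x}):=\mathbf{x}^\top D\mathbf{x}$. It occurs in sparse Fisher discriminant analysis [7] and in total least squares with several data sources [2]. Zhang [7] connected it with the nonlinear eigenvalue problem

$$E(\mathbf{x})\mathbf{x}=\phi_d(\mathbf{x})\phi_w(\mathbf{x})\,\mathbf{x},\qquad E(\mathbf{x}):=B-\frac{\phi_b(\mathbf{x})}{\phi_w(\mathbf{x})}W+\phi_w(\mathbf{x})D,\tag{1.2}$$

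whose unit solutions are the critical points of (1.1). The main result of that paper, [7, Theorem 3.5], is that a global maximizer satisfies (1.2) with the *largest* eigenvalue of $E(\mathbf{x})$. This condition underlies the self-consistent-field iterations of [8,9]; for other global approaches see [2,4,6]. Local optimality does not imply it, as was shown numerically in [7, Example 3.2]. Here is an instance that can be checked by hand.

*Example 1.1* Take

$$B=\begin{pmatrix}0&1\\1&1\end{pmatrix},\quad W=\begin{pmatrix}1&1\\1&2\end{pmatrix},\quad D=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\quad \hat{\mathbf{x}}=\begin{pmatrix}1\\0\end{pmatrix}.$$

Then $E(\hat{\mathbf{x}})=\mathrm{diag}\{2,3\}$, so $\hat{\mathbf{x}}$ belongs to the smaller eigenvalue. On the line $\mathbf{z}=[t,1]^\top$, which is parallel to $\hat{\mathbf{x}}$,

$$f(\mathbf{z}/\|\mathbf{z}\|_2)-f(\hat{\mathbf{x}})=\frac{2t+1}{t^2+2t+2}+\frac{-2t}{t^2+1}=\frac{(1+t)(1-3t)}{(t^2+2t+2)(t^2+1)}.$$

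This is negative for large $|t|$, so $\hat{\mathbf{x}}$ is a strict local maximizer. However, the numerators $2t+1$ and $-2t$ add up to a positive constant. Where one of them vanishes the other is positive, and so $\hat{\mathbf{x}}$ is not a global maximizer.

Our purpose is to show that this last observation is essentially the whole proof of the theorem.

The earlier arguments need more. The proof in [7] derives the first-order condition, computes the Riemannian Hessian to obtain a second-order condition, and establishes an identity for differences of $f$. It then separates two sign patterns and constructs a better point by solving a pair of quadratic equations. Zhang and Chang [9] gave a simpler treatment based on the S-lemma (see [5]), which also addresses sums of more quotients. Theirs is the closest earlier simplification that we know of. Its full text was not available to us, and we rely on its abstract for the method. For a related class of complex minimization problems, Lu, Prajapati, Sharma and Bora [3] obtain a nonlinear eigenvalue characterization from convexity in the joint numerical range of three Hermitian matrices.

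The proof below uses none of these results, but three of its ingredients are old. Subtracting the value of a ratio from it, so as to work with $B-\rho W$, is standard in fractional programming [1]. That a quadratic form is affine along any direction in which it vanishes is the classical fact behind the parametrization of a conic by chords. Comparing the maximizer with a second point having the same value of $\phi_d$ is Zhang's idea [7]. Our contribution is to combine them into one polynomial inequality, which gives both the eigenvector equation and the position of the eigenvalue, degenerate cases included.

Section 2.1 contains the proof, and section 2.2 turns it into a rule for choosing a better starting point. Section 3 closes with some remarks.

**Notation.** Bold letters denote column vectors, and $I_n$ is the identity matrix. We write $\mathbb{S}_n$ for the real symmetric $n\times n$ matrices, $\mathbb{S}_n^{++}$ for the positive definite ones, and $\lambda_1(A)$ for the largest eigenvalue of $A\in\mathbb{S}_n$.

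## 2 Characterization of the global solution

### 2.1 The optimality condition

The following is [7, Theorem 3.5]. It is stated there under the normalization $D\in\mathbb{S}_n^{++}$, which we do not need.

**Theorem 2.1** *Suppose that $B,D\in\mathbb{S}_n$, that $W\in\mathbb{S}_n^{++}$, and that $\mathbf{x}^*$ is a global maximizer of* (1.1). *Then $\phi_d(\mathbf{x}^*)\phi_w(\mathbf{x}^*)$ is the largest eigenvalue of $E(\mathbf{x}^*)$, and $\mathbf{x}^*$ is an eigenvector for it.*

*Proof* Let $b,w,d$ be the values of $\phi_b,\phi_w,\phi_d$ at $\mathbf{x}^*$, and put

$$P:=\frac1w\Big(B-\frac bwW\Big),\qquad Q:=D-dI_n.$$

The quadratic forms of $P$ and $Q$ both vanish at $\mathbf{x}^*$, and $E(\mathbf{x}^*)-dwI_n=w(P+Q)$. It therefore suffices to prove that

$$c:=\mathbf{y}^\top(P+Q)\mathbf{y}\le0$$

whenever $\mathbf{y}$ is not a multiple of $\mathbf{x}^*$, for then $\mathbf{x}^*$ maximizes the Rayleigh quotient of the symmetric matrix $E(\mathbf{x}^*)$, with value $dw$.

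Consider the line $\mathbf{z}=\mathbf{y}+t\mathbf{x}^*$, $t\in\mathbb{R}$, which misses the origin. As functions of $t$,

- $p:=\mathbf{z}^\top P\mathbf{z}$ and $q:=\mathbf{z}^\top Q\mathbf{z}$ are affine;
- $u:=\mathbf{z}^\top W\mathbf{z}/w$ and $v:=\mathbf{z}^\top\mathbf{z}$ are positive quadratics with leading term $t^2$.

By these definitions,

$$f(\mathbf{z}/\|\mathbf{z}\|_2)-f(\mathbf{x}^*)=\frac pu+\frac qv,\tag{2.1}$$

so the optimality of $\mathbf{x}^*$ gives

$$pv+qu\le0\qquad\text{for all }t\in\mathbb{R}.\tag{2.2}$$

A cubic takes both signs, so the coefficient of $t^3$ in (2.2) is zero. This coefficient is the slope of $p+q$, and hence $p+q$ is the constant $c$.

If $q$ has a zero $t_0$, then (2.2) at $t_0$ reads $c\,v(t_0)\le0$. If it has none, then $q$ is constant, so is $p$, and $c$ is the coefficient of $t^2$ in the nonpositive polynomial (2.2). Either way $c\le0$. ∎

It is instructive to compare this with a direct use of the S-lemma. Optimality shows that $\mathbf{z}^\top Q\mathbf{z}\ge0$ implies $\mathbf{z}^\top P\mathbf{z}\le0$. If the form of $Q$ takes a positive value, the S-lemma supplies some $\mu\ge0$ for which $P+\mu Q$ is negative semidefinite. The theorem, however, asserts this for the particular value $\mu=1$. The first-order condition identifies $\mu$ when $Q\mathbf{x}^*\ne\mathbf{0}$, and the case $Q\mathbf{x}^*=\mathbf{0}$ needs a further argument. In the proof above, the S-lemma, the check of its hypothesis and the identification of $\mu$ are all replaced by the evaluation at $t_0$. The first-order condition and the remaining case are the coefficients of $t^3$ and $t^2$ in the same inequality.

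### 2.2 A better starting point

A critical point that fails the condition of Theorem 2.1 can be improved, and an ascent method can then be restarted. This strategy is due to Zhang [7, section 3.3]; see also [2]. The line used above gives short formulas for it.

**Theorem 2.2** *Let $B,D\in\mathbb{S}_n$ and $W\in\mathbb{S}_n^{++}$. Let $\hat{\mathbf{x}}$ be a unit solution of* (1.2), *write $d=\phi_d(\hat{\mathbf{x}})$ and $w=\phi_w(\hat{\mathbf{x}})$, and suppose that $\sigma:=\lambda_1(E(\hat{\mathbf{x}}))-dw>0$. Take a unit eigenvector $\mathbf{y}$ for $\lambda_1(E(\hat{\mathbf{x}}))$, and set $\gamma=\mathbf{y}^\top D\hat{\mathbf{x}}$, $\tilde\gamma=\mathbf{y}^\top W\hat{\mathbf{x}}$ and*

$$t_0=\begin{cases}(d-\phi_d(\mathbf{y}))/(2\gamma),&\gamma\ne0,\\[2pt] (w-\phi_w(\mathbf{y}))/(2\tilde\gamma),&\gamma=0,\ \tilde\gamma\ne0,\\[2pt] \sqrt{|(\phi_d(\mathbf{y})-d)(\phi_w(\mathbf{y})-w)|/\sigma},&\gamma=\tilde\gamma=0.\end{cases}$$

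*Then $\mathbf{z}=\mathbf{y}+t_0\hat{\mathbf{x}}$ is nonzero and $f(\mathbf{z}/\|\mathbf{z}\|_2)>f(\hat{\mathbf{x}})$.*

*Proof* Define $P,Q,p,q,u,v$ as before, with $\hat{\mathbf{x}}$ in place of $\mathbf{x}^*$. The vectors $\mathbf{y}$ and $\hat{\mathbf{x}}$ belong to different eigenvalues of $E(\hat{\mathbf{x}})$, so they are orthogonal and $v=1+t^2$. Identity (2.1) does not depend on optimality, so it is enough to show that $pv+qu>0$ at $t_0$.

Since $(P+Q)\hat{\mathbf{x}}=\mathbf{0}$, we have $p+q=\sigma/w$ for all $t$. Writing $pv+qu=(p+q)v+q(u-v)$, we obtain

$$w(pv+qu)=\sigma(1+t^2)+\big(\phi_d(\mathbf{y})-d+2\gamma t\big)\big(\phi_w(\mathbf{y})-w+2\tilde\gamma t\big).\tag{2.3}$$

At $t=t_0$ the last product is zero in the first two cases, and has absolute value $\sigma t_0^2$ in the third. The right-hand side is thus at least $\sigma>0$. ∎

Formula (2.3) is the restriction to our line of the identity in [7, Lemma 3.1]. The first two choices of $t_0$ preserve $\phi_d$ and $\phi_w$, respectively, as in Zhang's construction. The third covers critical points with $\gamma=\tilde\gamma=0$, where that construction is unavailable and $\mathbf{y}$ itself may be worse than $\hat{\mathbf{x}}$.

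*Example 2.1* Take $B=\mathrm{diag}\{0,2\}$, $W=\mathrm{diag}\{1,5\}$, $D=\mathrm{diag}\{2,1\}$ and $\hat{\mathbf{x}}=[1,0]^\top$. Then $E(\hat{\mathbf{x}})=\mathrm{diag}\{2,3\}$, so $\sigma=1$, and $\mathbf{y}=[0,1]^\top$ gives $\gamma=\tilde\gamma=0$. Here $f(\mathbf{y})=7/5<2=f(\hat{\mathbf{x}})$. Theorem 2.2 prescribes $t_0=2$, and indeed $f([2,1]^\top/\sqrt5)=91/45>2$.

## 3 Concluding remarks

We have derived Zhang's global optimality condition, in every dimension and with no nondegeneracy assumption, from the single inequality (2.2). The condition remains necessary only: a local non-global maximizer may also satisfy it [7, Example 3.1].

The argument involves just one real parameter, so it applies unchanged to Hermitian $B,D$ and Hermitian positive definite $W$ on the complex unit sphere. One replaces transposes by conjugate transposes and keeps $t$ real. The functions $p,q$ are then still real and affine, and $u,v$ are still positive quadratics with leading term $t^2$.
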